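# Coordinatewise MMSE Estimation: A Worst-Case Lower Bound on the Convergence Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how far the convergence theorem of Pang and Shen for their coordinatewise minimum mean square error (MMSE) algorithm can be made quantitative. We consider linear regression with $p$ unknowns, Gaussian noise, and an i.i.d. prior made of a density and finitely many atoms. If the prior is log-concave, the algorithm always converges geometrically. For every other such prior and every $p\ge3$, we construct an invertible design and an observation for which the distance to the limit after $k$ sweeps has exact order $k^{-1/\nu}$, where $\nu\ge p^2-O(p^{3/2})$. This holds for almost every initial point near the limit. For the Bernoulli-uniform sparse prior, it holds for almost every initial point in $\mathbb R^p$, with a unique fixed point and columns arbitrarily close to orthogonal.

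The exponent is asymptotically optimal for generic priors. After an arbitrarily small random reweighting of the prior, almost surely every run on every design has error $O(k^{-1/(p^2+3p)})$.

**Keywords:** minimum mean square error, coordinate minimization, mean-field variational inference, Łojasiewicz exponent, lower bound

## 1 Introduction

This paper studies how slowly a coordinatewise algorithm for Bayesian estimation can converge. The setting is the regression model
$$z=Ax+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I),\tag{1.1}$$
in which $A$ has nonzero columns $A_1,\dots,A_p$ and the entries of $x$ are drawn independently from a prior $\pi$. The leading example is the Bernoulli-uniform prior
$$\pi=p_0\delta_0+(1-p_0)\,\mathrm{Unif}\big([-U,-L]\cup[L,U]\big),\qquad 0<p_0<1,\quad 0\le L<U.\tag{1.2}$$

To approximate the posterior mean, Pang and Shen [17] proposed the cyclic coordinate minimization (CCM) algorithm. It replaces each coordinate in turn by its posterior mean given the others. Under a tail condition on $\pi$, they proved convergence to a fixed point, called a coordinatewise MMSE (CMMSE) estimate. With orthogonal columns, a single sweep returns the exact posterior mean.

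Their proof uses the Łojasiewicz inequality with an unspecified exponent. The argument of Attouch and Bolte [4] then gives each run some power rate, but does not identify the power. For the competing SCAD and MCP models, Li and Pong [16] showed that the exponent is always $1/2$, the value that yields geometric rates. One may hope for the same from the smoother MMSE model.

CCM coincides with coordinate ascent variational inference for the mean-field approximation of the posterior; see [8]. Geometric rates for that method are known for smooth, strongly log-concave targets [3, 15] and under weak-interaction conditions [5, 7]. Pati [18] proved local geometric convergence for a spike-and-slab variant, under a condition at the fixed point. Bifurcations in a two-variable Ising model are studied in [20]. For proximal gradient iterations with an MMSE denoiser, Pritchard and Parhi [21] bounded the best gradient norm by $O(k^{-1/2})$. These results do not give a worst-case rate for the iterates, and we know of no earlier lower bound whose exponent deteriorates with the dimension.

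We show that the hope fails for every sparse prior considered in [17]. Reaching accuracy $\epsilon$ can require order $\epsilon^{-\nu}$ sweeps as $\epsilon\to0$, with $\nu\ge p^2-O(p^{3/2})$. For generic priors, $O(\epsilon^{-(p^2+3p)})$ sweeps always suffice, so the leading term $p^2$ is exact, including its constant. By comparison, the Łojasiewicz exponents of general quartic polynomials can be exponential in the dimension [11, 14].

The exponent has a simple explanation. The Gram matrix has about $p^2/2$ free entries, and each can cancel one Taylor coefficient of the objective along a curved valley. A symmetry between two columns removes the odd coefficients at little cost, which doubles the count. Such parameter counts are classical in singularity theory. The work lies in attaining the count with a fixed prior, at a minimum, and without creating other fixed points.

Section 2 collects the univariate facts that we need. Section 3 states the main theorems and gives examples. Sections 4 and 5 contain the proofs, and Section 6 concludes.

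## 2 The univariate MMSE estimator

We write $[\phi(s)]_{\ge j}$ for $\phi(s)$ minus its Taylor terms of degree less than $j$ at $s=0$. We write $[s^j]\phi$ for its $j$-th Taylor coefficient. The letters $c,C$ denote positive constants, and $\asymp$ means comparability up to such constants. Throughout, the prior satisfies the first assumption of [17]. The tail condition imposed there is not needed.

**Assumption 1.** *The prior $\pi$ is a mixture of finitely many atoms and an absolutely continuous law, and the latter has positive weight.*

For $d>0$, let
$$\Lambda_d(v)=\log\int e^{vy-dy^2/2}\,\pi(dy).$$
This function is analytic in $(d,v)$. Given a scalar observation $z$ with noise variance $1/d$, the posterior mean is $\Lambda_d'(dz)$ and the posterior variance is $\Lambda_d''(dz)>0$.

The map $\Lambda_d'$ is a diffeomorphism from $\mathbb R$ onto the interior $\mathcal I$ of the convex hull of the support of $\pi$. The Legendre transform $V_d=\Lambda_d^*$ is therefore analytic on $\mathcal I$, with
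$$V_d'=(\Lambda_d')^{-1},\qquad V_d''(\Lambda_d'(v))=1/\Lambda_d''(v).\tag{2.1}$$
Up to scaling and an additive constant, $V_d(x)-dx^2/2$ is the MMSE penalty of Gribonval [10] used in [17].

**Proposition 2.1.**

1. *If $\pi$ is log-concave, then $V_d''>d$ on $\mathcal I$ for every $d$.*
2. *Otherwise, there are $d>0$ and $x_*\in\mathcal I$ such that $\beta:=V_d''(x_*)<d$ and*
$$W(s):=[V_d(x_*+s)]_{\ge3}=\kappa s^4+O(s^5),\qquad\kappa>0.$$
*If $\pi$ has compact support, we can also arrange that $|W'(s)|\ge c|s|^3$ on $\mathcal I-x_*$. For the prior (1.2), we can in addition make $\beta/d$ arbitrarily small.*

*Proof.* Let $\ell(z,\tau)$ be the log-density of $\pi*\mathcal N(0,2\tau)$, and put $d=1/(2\tau)$. With primes denoting derivatives in $z$,
$$\ell''=d^2\Lambda_d''(dz)-d,\qquad \partial_\tau\ell=\ell''+(\ell')^2.$$

If $\pi$ is log-concave, so is its convolution with a Gaussian. Hence $\omega=\ell''\le0$, and $\partial_\tau\omega=\omega''+2\ell'\omega'+2\omega^2$. If $\omega$ vanished at a point, the strong maximum principle would make $\ell(\cdot,\tau)$ affine. This is impossible for a probability density, which proves item 1.

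Now let $\pi$ not be log-concave. Weak limits preserve log-concavity, so $\ell''(z_0,\tau_0)>0$ at some point. We remove degenerate maxima by a Sturm-type argument (cf. [2]). The function $\omega=\ell'''$ solves
$$\partial_\tau\omega=\omega''+2\ell'\omega'+6\ell''\omega.$$
At a zero of $\omega(\cdot,\tau)$ of exact order $j\ge2$, this gives $\partial_\tau\omega^{(j-2)}=\omega^{(j)}$. The Jacobian of $(\omega^{(j-2)},\omega^{(j-1)})$ in $(z,\tau)$ is then $-(\omega^{(j)})^2\neq0$. So there are only countably many such points.

Choose $\tau$ near $\tau_0$ at which none occurs. Since $\ell$ is bounded above, $\ell''$ falls below $\ell''(z_0,\tau)>0$ on both sides of $z_0$. It therefore has a local maximum of at least this height, and the maximum is nondegenerate. By (2.1), it corresponds to a nondegenerate local minimum $x_*$ of $V_d''$ with $\beta<d$.

If the support is compact, then $\Lambda_d''\to0$ at $\pm\infty$, and we take a global maximum of $\ell''$. Then $W$ is convex on the bounded interval $\mathcal I-x_*$ and $W'(s)\sim4\kappa s^3$ at zero. This gives $|W'(s)|\ge c|s|^3$.

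For (1.2), it remains to show that $d\Lambda_d''(v)$ is unbounded over $(d,v)$. Fix $R>0$, take $z=R/\sqrt d$, and let $d\to\infty$. The posterior mass of the atom tends to one. The posterior mean $\bar y$ conditional on the uniform part is asymptotic to $z$ if $L=0$, and tends to $L$ if $L>0$. Now fix a large $d$ and increase $z$. Then $\bar y$ increases, and the mass of the atom tends to zero. When that mass equals $1/2$, the variance is at least $\bar y^2/4\ge R^2/(16d)$. □

The continuous part of the prior supplies a nearly Gaussian coordinate.

**Proposition 2.2.** *There is $y_0$ such that, as $d\to\infty$,*
$$K_d(v):=[\Lambda_d(dy_0+\sqrt d\,v)]_{\ge2}\longrightarrow v^2/2$$
*locally uniformly, together with all derivatives.*

*Proof.* Let $y_0$ be a Lebesgue point of the density at which the density is positive and there is no atom. Up to an affine function of $v$, $K_d(v)$ is the logarithm of
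$$\sqrt d\int e^{v\sqrt d(y-y_0)-d(y-y_0)^2/2}\,\pi(dy).$$
By the Lebesgue point property, this converges to a positive multiple of $e^{v^2/2}$, locally uniformly in $v\in\mathbb C$. □

## 3 The convergence rate of the algorithm

### 3.1 The algorithm and the main theorems

Put $G=A^{\mathrm T}A/\sigma^2$, $d_i=G_{ii}$ and $h=A^{\mathrm T}z/\sigma^2$. The CCM update of coordinate $i$ is
$$x_i\leftarrow\Lambda_{d_i}'\Big(h_i-\sum_{j\ne i}G_{ij}x_j\Big).\tag{3.1}$$
It minimizes in $x_i$ the function
$$H(x)=\sum_{i<j}G_{ij}x_ix_j-h^{\mathrm T}x+\sum_iV_{d_i}(x_i),\qquad x\in\mathcal I^p,\tag{3.2}$$
which is the variational model of [17] up to scaling and a constant. The CMMSE estimates are exactly the critical points of $H$.

Let $T:\mathbb R^p\to\mathcal I^p$ be the analytic map that performs one sweep in a fixed order, and let $x^k=T^kx^0$. Thus $k$ counts sweeps.

**Theorem 3.1.** *There is an absolute constant $C$ such that, for every $p\ge3$, some integer*
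$$\nu\ge\max\{2p-2,\ p^2-Cp^{3/2}\}$$
*has the following property. Let $\sigma>0$, and let $\pi$ satisfy Assumption 1 and not be log-concave. Then there are an invertible $A\in\mathbb R^{p\times p}$, an observation $z$, and a strict local minimizer $\hat x$ of $H$ such that*
$$\|x^k-\hat x\|\asymp k^{-1/\nu}\qquad(k\to\infty)\tag{3.3}$$
*for every cyclic order and almost every $x^0$ near $\hat x$. Moreover:*

1. *If $\pi$ has compact support, we can arrange that $\hat x$ is the only CMMSE estimate and that (3.3) holds for almost every $x^0\in\mathbb R^p$.*
2. *For the prior (1.2) and any $\epsilon>0$, we can also arrange that $|A_i^{\mathrm T}A_j|\le\epsilon\|A_i\|\|A_j\|$ for all $i\ne j$.*

For the matching upper bound, let $\phi_j(y)$ be $y^je^{-y^2}$ divided by its supremum norm. Fix $0<\epsilon\le1/2$, and take independent $a_j$ uniform on $(-\epsilon2^{-j-1},\epsilon2^{-j-1})$. The reweighted prior
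$$\pi_a(dy)\propto\Big(1+\sum_{j\ge0}a_j\phi_j(y)\Big)\pi(dy)\tag{3.4}$$
has the same support and atom locations as $\pi$.

**Theorem 3.2.** *Let $\pi$ satisfy Assumption 1.*

1. *If $\pi$ is log-concave, every run of CCM converges geometrically.*
2. *Almost surely, the prior $\pi_a$ has the following property. For all $p$, $A$, $\sigma$, $z$, $x^0$ and every cyclic order, the iterates converge to a point $\hat x$ with*
$$\|x^k-\hat x\|=O\big(k^{-1/(p^2+3p)}\big).$$

Item 1 is of the same kind as the results of [3, 15] and is included to complete the dichotomy. In both theorems, the implied constants depend on the instance and the run.

Let $\nu_p(\pi)$ be the infimum of those $\nu>0$ for which every run with $p$ unknowns has error $O(k^{-1/\nu})$. Under Assumption 1, a prior with an atom is not log-concave. The two theorems therefore give the following.

**Corollary 3.1.** *If $\pi$ satisfies Assumption 1 and has an atom, then almost surely*
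$$p^2-Cp^{3/2}\le\nu_p(\pi_a)\le p^2+3p\qquad\text{for all }p\ge3.$$

### 3.2 Examples

**Example 1. The Bernoulli-uniform prior.** For orthogonal columns, CCM stops after one sweep. By Theorem 3.1, arbitrarily small correlations can produce the rate (3.3), even with a unique CMMSE estimate.

This is a worst-case asymptotic statement. We do not control the column norms, and the slow regime may begin only at a very small error. For fixed invertible $A$, Sard's theorem and Lemma 4.1 below give geometric convergence for almost every $z$. However, discarding a null set of observations cannot improve any bound whose constants are locally uniform in $z$. Indeed, each $x^k$ is continuous in $z$, and by uniqueness the limit is continuous at the constructed $z$.

**Example 2. No rate holds for all priors.** Some restriction on the prior is necessary in Theorem 3.2(2). Fix an even $N\ge4$. Choose a compactly supported density $q$ whose moments agree with those of $\mathcal N(0,1)$ below order $N$, and whose $N$-th moment is slightly smaller. To obtain one, truncate the Gaussian far out and add a small polynomial on $[-1,1]$.

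For $\pi(dy)\propto e^{y^2/2}q(y)\,dy$, we have $V_1(x)=V_1(0)+x^2/2+cx^N+O(x^{N+1})$. With $A=(1\ \ 1)$, $\sigma=1$ and $z=0$,
$$H(x)-H(0)=\tfrac12(x_1+x_2)^2+c(x_1^N+x_2^N)+O(\|x\|^{N+1}).$$
Lemma 4.2 below gives $\nu_2(\pi)\ge N-2$.

## 4 Proof of Theorem 3.1

We first show that a flat valley of $H$ forces slow convergence. We then build very flat valleys in a class of quartic polynomials that does not depend on the prior. Finally, we realize these valleys in the regression problem.

### 4.1 Descent estimates and flat valleys

The first lemma follows the standard arguments of [1, 4, 17].

**Lemma 4.1.** *On every compact subset of $\mathcal I^p$,*
$$H(x)-H(Tx)\asymp\|Tx-x\|^2\asymp\|\nabla H(x)\|^2.\tag{4.1}$$
*Every run converges to a critical point $\hat x$. If $\|\nabla H(x)\|\ge c\|x-\hat x\|^{\nu+1}$ near $\hat x$, then the error is $O(k^{-1/\nu})$ when $\nu>0$, and decays geometrically when $\nu=0$.*

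*Proof.* The intermediate points of the sweep lie in a compact box, on which each $V_{d_i}''$ is between positive constants. Hence the length $\delta_i$ of step $i$ is comparable to the current $|\partial_iH|$, and the step decreases $H$ by an amount comparable to $\delta_i^2$. The current $\partial_iH$ differs from $\partial_iH(x)$ by at most $C$ times the sum of the earlier $\delta_j$. Induction along the sweep gives (4.1).

Taking $v=dx$ in the definition of $V_d$ gives (cf. [21])
$$V_d(x)-dx^2/2\ge-\log\int e^{-d(y-x)^2/2}\pi(dy).$$
The right side is nonnegative and tends to infinity with $|x|$. So $H$ is coercive, and the iterates are bounded. By (3.1), they stay in a compact subset of $\mathcal I^p$. A relatively compact sequence satisfying (4.1) for an analytic function converges [1], and (4.1) makes its limit critical.

Put $N=\nu+2$ and $\Delta_k=H(x^k)-H(\hat x)$. The Bochnak–Łojasiewicz inequality [6] states that $|H(x)-H(\hat x)|\le C\|x-\hat x\|\|\nabla H(x)\|$ near $\hat x$. Hence $\|\nabla H(x^k)\|\ge c\Delta_k^{1-1/N}$ for large $k$. By (4.1) and concavity,
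$$\Delta_k-\Delta_{k+1}\ge c\Delta_k^{2-2/N},\qquad \Delta_k^{1/N}-\Delta_{k+1}^{1/N}\ge c\|x^{k+1}-x^k\|.$$
The first inequality gives $\Delta_k=O(k^{-N/\nu})$, or geometric decay if $\nu=0$. Summing the second gives $\|x^k-\hat x\|\le C\Delta_k^{1/N}$. □

Call an analytic function $F(s_1,\dots,s_r)$ *symmetric* if $F(0)=0$, $\nabla F(0)=0$, and $F$ is unchanged by exchanging $s_1$ and $s_2$. We use the coordinates
$$t=\frac{s_1-s_2}2,\qquad\xi=\Big(\frac{s_1+s_2}2,s_3,\dots,s_r\Big),\qquad u=t^2.$$
Near zero, $F$ is analytic in $(u,\xi)$. If $\partial_\xi^2F(0)\succ0$, the equation $\partial_\xi F=0$ defines an analytic *valley* $\xi(u)$ with $\xi(0)=0$. The *reduced function* is $f(u)=F(u,\xi(u))$.

**Definition 1.** For $n\ge1$, a symmetric function $F$ is *$n$-flat* if $\partial_\xi^2F(0)\succ0$ and $f(u)=cu^{n+1}+O(u^{n+2})$ with $c>0$.

**Lemma 4.2.** *Suppose that $F(s)=H(\hat x+s)-H(\hat x)$ is $n$-flat. Then $\hat x$ is a strict local minimizer, and its basin of attraction is open. For almost every $x^0$ in the connected component of the basin containing $\hat x$,*
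$$\|x^k-\hat x\|\asymp k^{-1/(2n)}.$$

*Proof.* Put $v=\xi-\xi(t^2)$ and $E=F-f(t^2)\asymp\|v\|^2$. In the coordinates $(t,v)$, we have $\|\partial_vF\|\asymp\|v\|$ and $\partial_tF=2tf'(t^2)+O(\|v\|^2)$. Hence
$$\|\nabla F\|^2\asymp t^{4n+2}+E.\tag{4.2}$$
So $\hat x$ is a strict local minimizer and an isolated critical point. A small local sublevel set $O$ is invariant under $T$ and lies in the basin, which is therefore open. Lemma 4.1 gives the upper bound on the error.

For an orbit in $O$, (4.1) and (4.2) give
$$\delta_k:=|t_{k+1}-t_k|\le C\big(|t_k|^{2n+1}+\sqrt{E_k}\big).$$
They also show that $F$ decreases by at least $3c_0E_k$, for some $c_0\in(0,1/3)$. If $O$ is small, then for some $B>0$,
$$|f(t_{k+1}^2)-f(t_k^2)|\le C\big(|t_k|^{2n+1}\delta_k+\delta_k^{2n+2}\big)\le c_0E_k+c_0Bt_k^{4n+2}.$$
Consequently,
$$E_{k+1}\le(1-2c_0)E_k+c_0Bt_k^{4n+2}.\tag{4.3}$$

Let $\mathcal K=O\cap\{t\ne0,\ E\le Bt^{4n+2}\}$. If $x^k\in\mathcal K$, then $E_{k+1}\le(1-c_0)Bt_k^{4n+2}$ and $|t_{k+1}|\ge|t_k|(1-Ct_k^{2n})$. After shrinking $O$, the set $\mathcal K$ is invariant, and $t_{k+1}^{-2n}\le t_k^{-2n}+C$ on it. Every orbit that enters $\mathcal K$ thus satisfies the lower bound.

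An orbit in $O$ that never enters $\mathcal K$ has $Bt_k^{4n+2}\le E_k$ for all $k$. By (4.3), there is a fixed $\rho<1$ such that
$$\|x^k-\hat x\|\le C\rho^kE_0^{1/(4n+2)}.\tag{4.4}$$
Call a point of the basin *fast* if its orbit converges geometrically. It remains to show that the fast points of the component form a null set.

The derivative $\Gamma=DT(\hat x)$ is a sweep of coordinate minimization for the quadratic form $\nabla^2H(\hat x)\succeq0$, whose kernel is the $t$-axis. It fixes this axis and strictly decreases the form elsewhere. So $1$ is a simple eigenvalue of $\Gamma$, and the others have modulus less than one. Enlarge $\rho<1$ to exceed these moduli, and let $\Pi$ be the spectral projection for these other eigenvalues.

We follow Irwin's method [12]. On the Banach space of sequences with norm $\sup_k\rho^{-k}\|s^k\|$, consider the map
$$(s^k)_k\mapsto\Big(\big(\hat x+s^{k+1}-T(\hat x+s^k)\big)_k,\ \Pi s^0\Big).$$
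It is analytic near zero. Its derivative there is invertible: solve the $\Pi$-component forwards and the remaining component backwards. By the inverse function theorem, the orbits of small norm are parametrized analytically by $\Pi s^0$. In view of (4.4), the fast points near $\hat x$ form an analytic hypersurface $\{\omega=0\}$.

Near any point of the basin, the fast set is then the zero set of $\omega\circ T^k$ for some $k$. Its interior is therefore both open and closed in the basin. That interior does not contain $\hat x$, so it misses the component of $\hat x$. Zero sets of nonzero analytic functions are null, which completes the proof. □

### 4.2 Quartic models with very flat valleys

A *quartic model* is a symmetric polynomial of the form
$$F(s)=\tfrac12s^{\mathrm T}Ms+\sum_{i=1}^r\big(4\alpha_is_i^3+\gamma_is_i^4\big),\qquad\gamma_i>0.$$

**Definition 2.** For $n,m\ge1$, a quartic model $F$ has *type $(n,m)$* if the following hold.

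- (T1) $F$ is $n$-flat and has no critical point in $\mathbb R^r$ other than $0$.
- (T2) $F=F_0$ for an analytic family $F_\mu$ of quartic models, with $\mu\in\mathbb R^n$ small, such that $\mu\mapsto([u^j]f_\mu)_{1\le j\le n}$ has invertible derivative at $0$.
- (T3) Modulo $u^{m+1}$, the components of the valley $\xi(u)$ span $u,\dots,u^m$.

Our starting point has two variables. With $\xi=(s_1+s_2)/2$, let
$$F=36\xi^2+\sum_{i=1}^2\big(2s_i^3+\tfrac12s_i^4\big)=(u+6\xi+3\xi^2)^2-32\xi^3-8\xi^4.\tag{4.5}$$
Here $\xi(u)=-u/6+O(u^2)$ and $f(u)=\frac4{27}u^3+O(u^4)$. A critical point with $t=0$ satisfies $\xi(18+3\xi+\xi^2)=0$, so it is the origin. One with $t\neq0$ would need both $u=-6\xi-3\xi^2>0$ and $\xi\in\{0,-3\}$, which is impossible. The family $F+\mu_1t^2+\mu_2\xi^2$ gives (T2). Thus (4.5) has type $(2,1)$.

The next lemma attaches one more variable at a much smaller scale. Its couplings to the old variables act as the coefficients of a polynomial of degree $m$.

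**Lemma 4.3.** *Let $F$ have type $(n_0,m)$ in $r$ variables, and let $2m\le n\le n_0$ and $n'\ge n$. Let $\psi_\theta$ be a strictly convex polynomial of degree four with $\psi_\theta(0)=\psi_\theta'(0)=0<\psi_\theta''(0)$, and let $g_\theta(\tau)=\sum_{j=1}^mg_j\tau^j$. Assume that both depend analytically on a parameter $\theta$ near $\theta_0$. Define*
$$Y_\theta=(\psi_\theta')^{-1}\circ g_\theta,\qquad\Psi_\theta=\psi_\theta^*\circ g_\theta,$$
*and let $e^0$ be the Taylor polynomial of degree $n$ of $\Psi_{\theta_0}$. Suppose that at $\theta=\theta_0$:*

- *(a) $\psi''(Y(\tau))>0$ for all $\tau\ge0$;*
- *(b) $[\tau^n]e^0>0$, and $\tau^{-n'}(e^0-\Psi)'(\tau)$ extends to a positive continuous function on $[0,\infty)$;*
- *(c) $\theta\mapsto([\tau^j]\Psi_\theta)_{n<j\le n'}$ has surjective derivative.*

*Then there is a quartic model of type $(n',m)$ in $r+1$ variables. If $[\tau^{m+1}]Y_{\theta_0}\ne0$, it can be taken of type $(n',m+1)$.*

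*Proof.* Reparametrize (T2) so that $f_\mu(u)=\sum_{j\le n_0}\mu_ju^j+O(u^{n_0+1})$. By (T3), there are linear forms $\ell_{\mu,j}$, analytic in $\mu$, with $\ell_{\mu,j}(\xi_\mu(u))=u^j+O(u^{m+1})$ for $1\le j\le m$.

For small $\lambda>0$ and a polynomial $e=\sum_{j=1}^ne_j\tau^j$ near $e^0$, set
$$\eta=\lambda^{n+1/2},\qquad\mu_j=\eta\lambda^{-j}e_j,\qquad\mathcal L=\sum_{j=1}^mg_j\lambda^{-j}\ell_{\mu,j},$$
with $\mu_j=0$ for $j>n$. Since $2m\le n$,
$$\|\mu\|=O(\lambda^{1/2}),\qquad\eta\|\mathcal L\|^2=O(\lambda^{1/2}).\tag{4.6}$$
The new quartic model is
$$\widetilde F(s,y)=F_\mu(s)+\eta\big(\psi_\theta(y)-y\,\mathcal L\xi\big).$$

*Local properties.* Substitute $u=\lambda\tau$ and $\xi=\xi_\mu(u)+\sqrt\eta\,\zeta$. As $\lambda\to0$, (4.6) gives
$$\eta^{-1}\widetilde F\longrightarrow e(\tau)+\tfrac12\zeta^{\mathrm T}\partial_\xi^2F(0)\,\zeta+\psi_\theta(y)-y\,g_\theta(\tau).\tag{4.7}$$
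The convergence is uniform for $(\tau,\zeta,y)$ in bounded complex sets and $(e,\theta)$ in a complex neighbourhood of $(e^0,\theta_0)$. It therefore holds with all derivatives.

The limit has valley $(\zeta,y)=(0,Y_\theta(\tau))$ and reduced function $e-\Psi_\theta$. By (b) and (c), the first $n'$ coefficients of this function vanish at $(e^0,\theta_0)$ and have surjective derivative there. The next coefficient is positive. By the implicit function theorem, the same holds for $\widetilde F$ at parameters $(e_\lambda,\theta_\lambda)\to(e^0,\theta_0)$. We fix these parameters. Then $\widetilde F$ is $n'$-flat and satisfies (T2).

Along its valley, the linear forms $\lambda^{-j}\ell_{\mu,j}$ and $y$ converge to $\tau^j$ and $Y_{\theta_0}(\tau)$. This gives (T3) for $m$, and for $m+1$ if $[\tau^{m+1}]Y_{\theta_0}\ne0$.

*Uniqueness of the critical point.* Suppose that $\widetilde F$ has a critical point $(s,y)\ne0$ along a sequence $\lambda\to0$. We have $\psi_\theta'(y)=\mathcal L\xi$. Since $\psi_\theta'(y)/y$ is a positive quadratic polynomial,
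$$|y|\le C\min\{|\mathcal L\xi|,|\mathcal L\xi|^{1/3}\}.\tag{4.8}$$
Hence $\|\nabla F_\mu(s)\|\le C\eta\|\mathcal L\||y|=o(1)\|s\|$. The left side grows cubically, uniformly in $\mu$, so $s$ is bounded. By (T1), $s\to0$.

Put $v=\xi-\xi_\mu(u)$. Strong convexity in $\xi$ near zero gives
$$\|v\|\le C\eta\|\mathcal L\||y|.\tag{4.9}$$
So $|\mathcal Lv|=o(1)|\mathcal L\xi|$, and therefore $|\mathcal L\xi|\le2|\mathcal L\xi_\mu(u)|$. If $t=0$, this forces $y=0$ and $v=0$, a contradiction. Thus $u=\lambda\tau>0$, and differentiation in $u$ at fixed $(v,y)$ gives
$$f_\mu'(u)=\eta y\,\mathcal L\xi_\mu'(u)+O(\|v\|^2).\tag{4.10}$$
After passing to a subsequence, there are two cases.

Suppose first that $\tau\to\infty$. Then $|\mathcal L\xi_\mu(u)|\le C\tau^m$ and $|\mathcal L\xi_\mu'(u)|\le C\lambda^{-1}\tau^{m-1}$. By (4.8) and (4.9), the right side of (4.10) is
$$O\big(\eta\lambda^{-1}\tau^{4m/3-1}+\eta\tau^{2m/3}\big)=o(\eta\lambda^{-1}\tau^{n-1}).$$
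The left side equals
$$f_0'(u)+\eta\lambda^{-1}e_\lambda'(\tau)+O(\|\mu\|u^n).$$
Here $f_0'(u)\ge0$, and $e_\lambda'(\tau)\ge c\tau^{n-1}$ by (b). The last term is $O(u)\,\eta\lambda^{-1}\tau^{n-1}$, with $u\to0$. This contradicts (4.10).

Suppose next that $\tau\to\tau_*<\infty$. Then $y$ is bounded, $\zeta=v/\sqrt\eta\to0$, and $y\to Y_{\theta_0}(\tau_*)$. By (a) and (4.7), we can eliminate $(\zeta,y)$ near this limit point. The resulting functions $\chi_\lambda$ converge to $e^0-\Psi_{\theta_0}$ in a complex neighbourhood of $\tau_*$, and $\chi_\lambda'(\tau)=0$. If $\tau_*>0$, this contradicts (b). If $\tau_*=0$, then $\chi_\lambda$ is the rescaled reduced function of $\widetilde F$. Hence $\tau^{-n'}\chi_\lambda'$ is analytic and converges uniformly near zero, which again contradicts (b). □

We use three choices of the new variable. The third gains almost $m$ orders when $b$ is close to $m$ and $qb$ is close to $n_0$, while also raising $m$.

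**Lemma 4.4.** *Each of the following changes of type can be made by adding one variable:*

1. *$(n,1)\to(n+1,1)$, if $n\ge2$;*
2. *$(n,m)\to(n,m+1)$, if $n$ is even and $2m\le n$;*
3. *$(n_0,m)\to\big((q+1)b-1,\ m+1\big)$, for integers $q,b$ with $q\ge6$ even, $qb\le n_0$ and $b<m<2b-1$.*

*Proof.* *Item 1.* Let $\phi(y)=y^2/2+y^4/4$ and $Z=(\phi')^{-1}$. Take $\psi_\theta(y)=[\phi(Z(\theta)+y)]_{\ge2}$ and $g(\tau)=\tau$. Then (a) holds, and $\Psi_\theta^{(n)}(\tau)=Z^{(n-1)}(\theta+\tau)$.

From $Z+Z^3=\theta$ one checks that $(4+27\theta^2)Z''+27\theta Z'-3Z=0$. Differentiating $j$ times gives
$$(4+27\theta^2)Z^{(j+2)}+27(2j+1)\theta Z^{(j+1)}+(27j^2-3)Z^{(j)}=0.$$
For $j\ge1$, the function $Z^{(j)}$ tends to zero at $\pm\infty$. It takes positive values, because $Z'>0$ and the derivative of a nonzero function vanishing at both ends changes sign.

Let $\theta_0$ maximize $Z^{(n-1)}$. Then $Z^{(n)}(\theta_0)=0$, and the displayed equation gives $Z^{(n+1)}(\theta_0)<0$. This is (c) with $n'=n+1$. Moreover, $(e^0-\Psi)^{(n)}$ is nonnegative and asymptotic to $c\tau^2$ at zero. Integrating $n-1$ times gives (b).

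*Item 2.* Take $\psi(y)=((1+y)^4-1)/4-y$ and $\Phi=\psi^*$, so that $\Phi'(g)=(1+g)^{1/3}-1$. For $j\ge2$, $\Phi^{(j)}$ has sign $(-1)^j$ on $(-1,\infty)$. Taylor's formula shows that (a) and (b) hold whenever
$$g=\tau^b,\qquad n=qb,\qquad n'=(q+1)b-1,\qquad q\ge2\text{ even}.\tag{4.11}$$
For $b=1$, condition (c) is void and $[\tau^{m+1}]Y=\binom{1/3}{m+1}\ne0$.

*Item 3.* Keep $\psi$, take $n,n'$ from (4.11), and let $\theta=(g_1,\dots,g_m)$. Note that $2m<4b\le n$. We perturb $g=\tau^b$ to make $[\tau^{m+1}]Y$ nonzero, while preserving the equations
$$[\tau^{qb+i}]\Phi(g)=0,\qquad1\le i<b.\tag{4.12}$$
At $g=\tau^b$, their Jacobian in $(g_1,\dots,g_{b-1})$ is $\binom{1/3}q$ times the identity. So (c) holds nearby, and (4.12) has a solution
$$g=\sum_{i=1}^{b-1}g_i(\epsilon_1,\epsilon_2)\tau^i+\tau^b+\epsilon_1\tau^{b+1}+\epsilon_2\tau^m$$
that is analytic in $(\epsilon_1,\epsilon_2)$ and equals $\tau^b$ at zero.

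For small $\epsilon_1,\epsilon_2\ge0$, we have $g>-1$ on $[0,\infty)$, which is (a). Condition (b) also persists. For large $\tau$, uniformly in $\epsilon_1,\epsilon_2$, the term $(e^0)'\ge c\tau^{n-1}$ dominates $\Psi'=O(\tau^{4m/3-1})$. On the remaining bounded interval, it follows from (4.12) and continuity.

Put $w=\tau^b$, $j_1=1$, $j_2=m-b$ and $j=j_1+j_2<b$. We compute derivatives at $\epsilon_1=\epsilon_2=0$. Equations (4.12) separate according to the exponent modulo $b$, so
$$\partial_{\epsilon_l}g=\tau^{j_l}R(w),\qquad R(w)=1+\alpha+w,\qquad\partial_{\epsilon_1}\partial_{\epsilon_2}g=\alpha'\tau^j$$
for some numbers $\alpha,\alpha'$. The first-order equation $[w^q]R(1+w)^{1/3}=0$ gives $\alpha=4/(3q-4)$. The second-order equation is
$$[w^q]\Big(\alpha'(1+w)^{1/3}+\tfrac13R^2(1+w)^{-2/3}\Big)=0.$$
Since $\binom{4/3}q=-\alpha\binom{1/3}q$ and $\binom{-2/3}q=(1-3q)\binom{1/3}q$, it gives $\alpha'=\alpha(1+\alpha)$. As $m+1=b+j$,
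$$\begin{aligned}\partial_{\epsilon_1}\partial_{\epsilon_2}[\tau^{m+1}]Y&=[w^1]\Big(\tfrac13\alpha'(1+w)^{-2/3}-\tfrac29R^2(1+w)^{-5/3}\Big)\\&=-\tfrac2{27}(1+\alpha)(1-2\alpha).\end{aligned}$$
This is nonzero for $q\ge6$. Hence the analytic function $[\tau^{m+1}]Y$ is nonzero at some arbitrarily small positive $\epsilon_1,\epsilon_2$. Lemma 4.3 applies there. □

**Proposition 4.1.** *There is an absolute constant $C$ such that, for every $r\ge2$, some quartic model in at most $r$ variables has type $(n,1)$ with*
$$n\ge\max\{r,\ r^2/2-Cr^{3/2}\}.$$

*Proof.* Starting from (4.5), item 1 of Lemma 4.4 gives type $(r,1)$ in $r$ variables.

For the quadratic bound, let $q_j=j(j+1)$ and $m_j=2j^2+7j+5$. We claim that for $j\ge5$ there is a model of type $(n,m_j)$, with $n\ge q_j(2q_j+1)$, in $m_j+1829$ variables. For $j=5$, start from type $(1830,1)$ and apply item 2 a total of 89 times.

To pass from $j$ to $j+1$, apply item 3 successively with
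$$q=q_j,\qquad b=2q+1+2i,\qquad m=m_j+i,\qquad i=0,\dots,4j+8.$$
These steps are allowed, since
$$m-b\ge j-4>0,\qquad2b-1-m\ge2j^2-3j-4>0,\qquad(q+1)b-1\ge q(b+2).$$
The last inequality supplies the condition $qb\le n_0$ for the following step. At the end, the second index is $m_{j+1}$ and
$$n\ge q(2q+8j+19)=q_{j+1}(2q_{j+1}+1)+2(j-5)(j+1).$$
This proves the claim.

For large $r$, take the largest $j$ with $m_j+1829\le r$. Then $2j^2\ge r-O(\sqrt r)$, and $n\ge2j^4\ge r^2/2-O(r^{3/2})$. The remaining values of $r$ are covered by enlarging $C$. □

### 4.3 Proof of the lower bound

Conditions (T1) and (T2) make sense for any family of symmetric analytic functions, and they survive approximation.

**Lemma 4.5.** *Let $F_\mu$ be a family of symmetric functions such that $F_0$ is $n$-flat and the derivative in (T2) is invertible. Let symmetric functions $F_\mu^\epsilon$ converge to $F_\mu$ locally uniformly, with all derivatives in $(\mu,s)$. Then, for small $\epsilon$, there are $\mu_\epsilon\to0$ such that $F^\epsilon_{\mu_\epsilon}$ is $n$-flat and the corresponding derivative is invertible at $\mu_\epsilon$.*

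*Suppose also that $0$ is the only critical point of $F_0$, and that the critical points of $F^\epsilon_{\mu_\epsilon}$ stay in a compact subset of the domain of $F_0$. Then $0$ is the only critical point of $F^\epsilon_{\mu_\epsilon}$ for small $\epsilon$.*

*Proof.* The first statement is the implicit function theorem. For the second, any nonzero critical points would tend to $0$, so they would lie on the valley with $t\ne0$. But the $(2n+2)$-th derivative of $t\mapsto f^\epsilon_{\mu_\epsilon}(t^2)$ is positive on a fixed interval around zero, and all lower derivatives vanish at zero. So its first derivative has no other zero in that interval. □

*Proof of Theorem 3.1.* Take the model of Proposition 4.1 in $r\le p-1$ variables, with its family $F_\mu$, and set $\nu=2n$. Rescale the variables so that $\gamma_i=1$ for every $\mu$. This preserves (T1) and (T2), and gives
$$F_\mu(s)=\tfrac12s^{\mathrm T}Ms+\sum_{i=1}^r[(\alpha_i+s_i)^4]_{\ge3},$$
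where $M$ and $\alpha_i$ depend on $\mu$.

*Step 1: replacing the quartic by the MMSE penalty.* Take $d,x_*,\beta,\kappa,W$ from Proposition 2.1. As $\delta\to0$, the functions $W_\delta(s)=W(\delta s)/(\kappa\delta^4)$ converge to $s^4$ with all derivatives. Replace each $(\alpha_i+s_i)^4$ by $W_\delta(\alpha_i+s_i)$, and apply Lemma 4.5.

If $\pi$ has compact support, the uniqueness statement of that lemma applies too. Indeed, critical points satisfy $W_\delta'(\alpha_i+s_i)=O(1+\|s\|)$, while $|W_\delta'(s)|\ge c|s|^3$ uniformly in $\delta$. So they stay bounded.

Now multiply by $\kappa\delta^4$ and replace $s$ by $s/\delta$. We obtain the family
$$\bar F_\mu(s)=\tfrac12s^{\mathrm T}\bar Ms+\sum_{i=1}^r[V_d(\hat x_i+s_i)]_{\ge3},\qquad\bar M=\kappa\delta^2M,\quad\hat x_i=x_*+\delta\alpha_i.$$
It satisfies the conclusions of Lemma 4.5 at $\mu_\delta$. As $\delta\to0$, we have $\bar M\to0$ and $V_d''(\hat x_i)\to\beta<d$. Fix a small $\delta$.

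*Step 2: realizing the quadratic part.* In (3.2), the diagonal of the Hessian is dictated by the prior. One nearly Gaussian coordinate, indexed by $0$, removes this constraint. Put $w_i=(V_d''(\hat x_i)-\bar M_{ii})^{1/2}$. For large $d_0$ and $1\le i\ne j\le r$, define
$$G_{00}=d_0,\qquad G_{0i}=\sqrt{d_0}\,w_i,\qquad G_{ii}=d,\qquad G_{ij}=\bar M_{ij}+w_iw_j.$$
The quadratic form of $G$ is
$$(\sqrt{d_0}\,s_0+w^{\mathrm T}s)^2+s^{\mathrm T}\bar Ms+\sum_{i=1}^r\big(d-V_d''(\hat x_i)\big)s_i^2,$$
which is positive definite for small $\delta$.

Let $\hat x_0=\Lambda_{d_0}'(d_0y_0)$, with $y_0$ from Proposition 2.2, and choose $h$ so that $\nabla H(\hat x)=0$. These data come from $A=\sigma G^{1/2}$ and $z=\sigma G^{-1/2}h$. The increment of $H$ at $\hat x$ is
$$\bar F_\mu(s)+\tfrac12(w^{\mathrm T}s)^2+\sqrt{d_0}\,s_0\,w^{\mathrm T}s+[V_{d_0}(\hat x_0+s_0)]_{\ge2}.\tag{4.13}$$
Its second derivative in $s_0$ is positive, and minimizing over $s_0$ leaves
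$$\bar F_\mu(s)+\tfrac12(w^{\mathrm T}s)^2-K_{d_0}(-w^{\mathrm T}s).\tag{4.14}$$
The critical points of (4.13) and (4.14) correspond to each other, and one function is $n$-flat exactly when the other is.

By Proposition 2.2, (4.14) converges to $\bar F_\mu$ as $d_0\to\infty$. Lemma 4.5, centred at $\mu_\delta$, gives $d_0$ and $\mu$ for which (4.13) is $n$-flat.

If $\pi$ has compact support, then $s$ is bounded. The critical point equations of (4.14) then bound each $V_d'(\hat x_i+s_i)$, uniformly in $d_0$. So the points $\hat x_i+s_i$ stay in a compact subset of $\mathcal I$, and uniqueness is preserved.

*Step 3: conclusion.* If $r+1<p$, add columns orthogonal to all the others. This changes neither flatness nor uniqueness. Lemma 4.2 now gives (3.3) for every cyclic order. When the critical point is unique, its basin is all of $\mathbb R^p$ by Lemma 4.1, which proves item 1.

Finally, the cosines between distinct columns can be made arbitrarily close to $0$, $\beta/d$ or $\sqrt{\beta/d}$. For the prior (1.2), Proposition 2.1 lets us take $\beta/d$ arbitrarily small at the outset. This proves item 2. □

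## 5 Proof of Theorem 3.2

If $\pi$ is log-concave, Proposition 2.1 gives
$$\nabla^2H(x)=G+\operatorname{diag}\big(V_{d_i}''(x_i)-d_i\big)\succ0.$$
Item 1 follows from Lemma 4.1 with $\nu=0$.

For item 2, it is enough to fix $p$. Put
$$P=p(p+3)/2,\qquad N=2P+2,\qquad D=2^p(N+1).$$
We condition on the $a_j$ with $j>D$ and write $a=(a_0,\dots,a_D)$. We omit the normalization in (3.4), which only adds a constant to $H$. The resulting function $V_{a,d}(x)$ is jointly analytic in $(a,d,x)$. A dot denotes differentiation in $a$ in a direction $\dot a$, with the other arguments fixed.

### 5.1 Perturbations of the penalty

**Lemma 5.1.** *Fix $a$ and pairs $(d_i,\hat x_i)$, $1\le i\le p$. For every polynomial $R$ of degree at most $N$, there is a direction $\dot a$, depending linearly on $R$, such that*
$$\dot V_{a,d_i}(\hat x_i+s)=R(s)+O(s^{N+1})\qquad\text{for all }i.$$

*Proof.* Discard repeated pairs, and put $v_i=V_{a,d_i}'(\hat x_i)$. The pairs $(d_i,v_i)$ are then distinct. With $v=V_{a,d}'(x)$ and $\dot\phi=\sum_{j\le D}\dot a_j\phi_j$,
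$$\dot V_{a,d}(x)=-e^{-\Lambda_{a,d}(v)}\int\dot\phi(y)\,e^{vy-dy^2/2}\,\pi(dy).$$
It therefore suffices to show that the numbers $\int\dot\phi(y)\,y^je^{v_iy-d_iy^2/2}\pi(dy)$, for $0\le j\le N$, can be prescribed freely.

If they cannot, there are polynomials $Q_i$ of degree at most $N$, not all zero, such that
$$S(y)=\sum_iQ_i(y)e^{v_iy-d_iy^2/2}$$
is orthogonal in $L^2(\pi)$ to $\phi_0,\dots,\phi_D$.

We count the zeros of $S$ by Rolle's theorem, as is done for Gaussian mixtures in [13]. Dividing by one exponential and differentiating $N+1$ times removes one term. The other terms remain nonzero, with polynomial factors of degree at most $2N+1$. By induction, $S$ has fewer than $D$ real zeros.

Hence some nonzero polynomial $Q$ of degree at most $D$ satisfies $QS\ge0$. Since $\pi$ has a continuous part, $\int Qe^{-y^2}S\,d\pi>0$. This is a contradiction. □

### 5.2 Proof of the upper bound

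Let $\theta=(G,\hat x)$ range over symmetric matrices with positive diagonal and points of $\mathcal I^p$. This is an open set of dimension $P$. Define
$$H_{a,\theta}(s)=\sum_{i<j}G_{ij}s_is_j+\sum_i[V_{a,d_i}(\hat x_i+s_i)]_{\ge2}.$$
At any critical point $\hat x$ of any instance, this equals $H(\hat x+s)-H(\hat x)$. Call $(a,\theta)$ *bad* if
$$\liminf_{s\to0}\|\nabla H_{a,\theta}(s)\|\big/\|s\|^{N-1}=0.$$
Since $N-2=p^2+3p$, Lemma 4.1 reduces item 2 to showing that almost no $a$ belongs to a bad pair. Before conditioning, this event is a projection of a Borel set. It is therefore measurable in the completed probability space, and Fubini's theorem applies.

We use the following facts on globally subanalytic sets and maps [9]. They are closed under first-order definitions and admit definable choice. A set of positive measure has interior, a map is analytic off a nowhere dense set, and a function of one variable has one-sided limits in $[-\infty,\infty]$.

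We also use Pawłucki's Puiseux theorem with parameters [19]. Combined with analytic cell decomposition, it gives the following. If $\gamma$ is bounded and globally subanalytic on $\Omega\times(0,r_0)$, with $\Omega$ open, then for some integer $l\ge1$ the map $\gamma(a,t^l)$ extends analytically across $(a^0,0)$ for all $a^0$ outside a nowhere dense set.

Restrict $(a,\theta)$ to one of countably many compact boxes, so that the bad set is globally subanalytic. Suppose that its projection has positive measure. On an open set of values of $a$, choose $\theta(a)$ subanalytically so that $(a,\theta(a))$ is bad. Likewise choose a point $\gamma(a,r)$ minimizing $\|\nabla H_{a,\theta(a)}\|$ on the sphere of radius $r$. For each $a$, this minimum is $o(r^{N-1})$.

Apply the facts above to $\theta(a)$ and $\gamma(a,r)/r$. Near some $(a^0,0)$, the maps $\theta(a)$ and $s(a,t)=\gamma(a,t^l)$ are analytic. Moreover, $s(a,t)$ is divisible by $t^l$, and $\nabla H_{a,\theta(a)}(s(a,t))$ is divisible by $t^{l(N-1)+1}$. Differentiating in $t$ and integrating back shows that
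$$H_{a,\theta(a)}(s(a,t))\quad\text{is divisible by }t^{lN+1}.$$

Differentiate this expression at $a^0$ in a direction $\dot a\in\ker D\theta(a^0)$. The term coming from the motion of $s(a,t)$ is $O(t^{lN+1})$. Hence, with $\dot H=\dot H_{a^0,\theta(a^0)}$,
$$\dot H(s(a^0,t))=o\big(\|s(a^0,t)\|^N\big).\tag{5.1}$$

The span of $s^2,s^4,\dots,s^N$ has dimension $P+1$, while $D\theta(a^0)$ has rank at most $P$. So some nonzero $R$ in this span corresponds under Lemma 5.1 to a direction $\dot a\in\ker D\theta(a^0)$. For that direction,
$$\dot H(s)=\sum_{i=1}^pR(s_i)+O(\|s\|^{N+1}).$$
The lowest term of $R$ is an even power of degree at most $N$, so it cannot cancel in the sum. Thus $|\dot H(s)|\ge c\|s\|^N$ near zero, contradicting (5.1). □

## 6 Conclusion

Under Assumption 1, the convergence theorem of [17] can be strengthened to geometric convergence on all instances exactly when the prior is log-concave. For every other prior, the worst-case error decays no faster than $k^{-1/\nu}$, with $\nu\ge p^2-O(p^{3/2})$. For the Bernoulli-uniform prior, this occurs with nearly orthogonal columns and a unique CMMSE estimate.

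For generic sparse priors in the sense of (3.4), the worst-case exponent is $(1+o(1))p^2$. We have not proved the matching upper bound for the unperturbed prior (1.2), and the second-order term of the exponent remains open.
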